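# Dueling RL Needs Memory: History-Dependent Exploration for Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dueling reinforcement learning model of Pacchiano, Saha and Lee in its most benign case: the transitions are known, and the score of a trajectory is a sum of per-step linear rewards. The optimal policy is then Markov, and Markov policies attain every policy embedding. We ask whether a learner loses anything by playing only Markov policies, and show that it can lose more than any polynomial factor.

Let $R$ bound the scores and let $H$ be the horizon. We construct two-dimensional instances on which a learner with memory has regret at most $7\sqrt T$. On the same instances, every learner whose policies have $R^{1-\epsilon}$ memory states suffers linear regret for $R^{\Omega(\epsilon\log\log R)}$ rounds. For Markov learners, the gap stays superpolynomial in tabular MDPs of polynomial size.

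Conversely, in any dimension, policies with $3RH$ memory states can simulate every learner with an overhead polynomial in the dimension, $H$, $R$ and the number of duels. For horizons between about $\log\log R$ and $R^{o(1)}$, efficient exploration therefore takes $(1+o(1))\log_2R$ bits of memory in the worst case, although optimal control takes none.

## 1 Introduction

A basic fact about Markov decision processes (MDPs) is that every history-dependent policy has a Markov counterpart with the same state-action marginals (Derman and Strauch, 1966). When rewards are additive and observed step by step, the two policies earn the same return and sample each reward equally often. Algorithms for reinforcement learning therefore rarely use memory within an episode.

Preference-based reinforcement learning (PbRL) has inherited this habit. Pacchiano, Saha and Lee (2021) introduced a model in which two policies are executed and a logistic comparison of the two trajectories is observed. They allow history-dependent policies because their scores may be non-Markovian. They also single out *decomposed* embeddings, whose scores are additive. In that case their reason for allowing memory disappears. The optimal policy is Markov, and their known-model algorithm sees a policy only through its mean feature vector, so it too can be run with Markov policies.

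A comparison, however, is informative only when the two realized scores are close. The chance of this depends on the whole law of the score, which Markov policies do not reproduce. This leads to our question.

> *When the optimal policy needs no memory, how much memory is needed to learn it from duels?*

**Problem Setup (informal).** The MDP is known and has horizon $H$. A trajectory has score $\sum_h\langle\phi(s_h,a_h),\mathbf w^*\rangle\in[-R,R]$, where $\mathbf w^*\in\mathbb R^d$ is unknown. The learner may remember everything between episodes. We restrict only the policies it executes, each of which must be a controller with $M$ memory states. Markov policies are the case $M=1$.

Our contributions are as follows.

1. We construct instances with $d=2$ on which regret $7\sqrt T$ is achievable, but every learner with $M\le R^{1-\epsilon}$ has regret $\Omega(\min\{T,\sqrt{\Gamma T}\})$, where $\Gamma=R^{\Omega(\epsilon\log\log R)}$ (Sec. 3).

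2. For Markov learners, we obtain $\Gamma=n^{\Omega(\log\log\log n)}$ when $R$, $H$ and the numbers of states and actions are all at most $n$. If $R$ is unrestricted, the worst-case slowdown with $A$ actions is $A^{\Theta(H)}$ (Sec. 3).

3. We give an algorithm with $M\le3RH$ that learns to predict the duels of all history-dependent policies to accuracy $\eta$, using $\mathrm{poly}(d,H,R,1/\eta)$ duels. It can thus simulate any learner with polynomial overhead (Sec. 4).

**Related Work.** The PbRL algorithms of Novoseller et al. (2020), Wu and Sun (2024) and Schlaginhaufen et al. (2025) all execute Markov policies. Guarantees in this literature typically involve the inverse slope $\kappa=e^{\Theta(R)}$ of the sigmoid. Faury et al. (2020) reduced this dependence for logistic bandits. Chen et al. (2025) obtained sample complexity polynomial in $R$ when the learner directly chooses the responses to be compared. Ben Yahmed et al. (2026) and Zhang et al. (2026) study the role of $\kappa$ in dueling bandits with general reward classes. Our lower bounds identify an obstacle that appears with stochastic transitions: no algorithm that executes Markov policies can be within a polynomial factor of the best learner on every instance.

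Memory is known to help when the *objective* is not an expected sum. Examples include target probabilities and quantiles (Xu and Mannor, 2011; Hau et al., 2024), single-trajectory state entropy (Mutti et al., 2022), general trajectory preferences (Wang et al., 2023), and the best of several rollouts (Poiani et al., 2026). Colaço Carr et al. (2026) describe a preference objective for which it does not help. Our objective is the ordinary expected return, and memory matters only for the information it produces. We know of no earlier superpolynomial separation of this kind.

Several of our tools are borrowed. The main construction follows an idea of Khot and Vishnoi (2005): hide the origin of a product measure by a random shift, then use hypercontractivity to show that no rule for naming the origin survives noise. We add a chain of shrinking sets that makes mistakes irreversible, so that the same range of scores can be reused in many rounds. The upper bound uses the standard augmentation of the state by the accumulated reward (Xu and Mannor, 2011), optimal design (Kiefer and Wolfowitz, 1960), and determinant doubling (Abbasi-Yadkori et al., 2011).

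## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=(1+e^{-x})^{-1}$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants that may change from line to line.

**RL Model.** The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, and horizon $H$. Its transitions and initial distribution are known. A trajectory is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$ that has positive probability under some policy. The set of randomized history-dependent policies is $\Pi$. We identify a policy, or a mixture of policies, with its law on trajectories.

**Trajectory and policy embeddings.** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ defines
$$\phi(\tau)=\sum_{h=1}^H\phi(s_h,a_h),\qquad \phi(\pi)=\mathbb E_{\tau\sim\pi}\,\phi(\tau).$$

**Preference modeling.** In round $t$ the learner chooses two policies $\pi_t^1,\pi_t^2$. It observes independent trajectories $\tau_t^1,\tau_t^2$ drawn from them, and a bit $o_t$ with mean $p_{\mathbf w^*}(\tau_t^1,\tau_t^2)$, where
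$$p_{\mathbf w}(\tau,\tau')=\sigma\big(\langle\phi(\tau)-\phi(\tau'),\mathbf w\rangle\big).$$

**Assumption 1 (Boundedness).** For known $B,W>0$, we have $\|\phi(\tau)\|\le B$ for every trajectory and $\|\mathbf w^*\|\le W$. We put $R=\max\{BW,1\}$.

**Definition 1 (Memory).** An *$M$-state policy* keeps a variable $m_h\in[M]$. It draws $m_1$ given $s_1$, draws $a_h$ given $(h,s_h,m_h)$, and draws $m_{h+1}$ given $(h,s_h,m_h,a_h,s_{h+1})$. An *$M$-state learner* executes only $M$-state policies. It may choose them at random, using all data from earlier rounds.

Every $M$-state policy is a mixture of deterministic ones. Indeed, each entry of its tables is used at most once per episode and can be sampled in advance.

**Objective.** With $s(\pi)=\langle\phi(\pi),\mathbf w^*\rangle$, we use the score regret of Pacchiano et al. (2021):
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}s(\pi)-\frac{s(\pi_t^1)+s(\pi_t^2)}2\Big).$$
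The embedding $\phi(\pi)$ depends only on state-action marginals, so a Markov policy attains the maximum. Restricting memory does not change the benchmark.

## 3 Preference-Based Learning with Small Memory

In this section we build instances that are easy with memory and hard without it.

**Definition 2.** An instance has *gap $\Gamma$ against $M$ states* if $d=W=2$ and the following hold.

1. For every $T$, some learner has $\mathbb E\,\mathrm{Reg}_T\le7\sqrt T$ for all $\|\mathbf w^*\|\le2$.
2. For every $T$, every $M$-state learner has $\mathbb E\,\mathrm{Reg}_T\ge\frac16\min\{T,\sqrt{\Gamma T}\}$ for some $\|\mathbf w^*\|\le2$.
3. Given that $\mathbf w^*\in\{(1,1),(1,-1)\}$, some learner identifies an optimal policy with probability $3/4$ from $O(1)$ duels. Every $M$-state learner needs a budget of at least $\Gamma/2$ duels to do so.

**Theorem 1.**

**(a)** Fix $\epsilon\in(0,1)$. For all large $n$, there is an instance with $R,|\mathcal A|\le n$ and $H\le2\log_2\log_2n+2$ that has gap $n^{(\epsilon/5)\log\log n}$ against $\lfloor n^{1-\epsilon}\rfloor$ states.

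**(b)** For all large $n$, there is an instance with $R,|\mathcal S|,|\mathcal A|,H\le n$ that has gap $n^{(\log\log\log n)/10}$ against one state.

**(c)** For all integers $A\ge2$ and $\ell\ge1$, there is an instance with $A$ actions, $H=2\ell+2$ and $|\mathcal S|=O(AH)$ that has gap $A^\ell$ against one state.

**Remark 1.** Part (a) uses exponentially many MDP states, and part (c) uses exponentially large scores. Part (b) shows that a superpolynomial gap needs neither.

The slowdown in (c) is optimal up to the constant in the exponent. To simulate a policy $\pi$, play uniformly at random and accept the trajectory with probability $\prod_h\pi(a_h\mid\text{history})$. Acceptance has probability $A^{-H}$, and an accepted trajectory has law $\pi$. Hence $A^{2H}$ Markov duels simulate one arbitrary duel on average.

### 3.1 Recall Games

All three parts come from one reduction. A *recall game* has $\ell$ rounds, an alphabet $\{0,\dots,N-1\}$, and positive integer weights $b_1,\dots,b_\ell\le b$. It also has a finite set $\mathcal X$ of *boards*, each of which specifies a nonempty set of allowed answers.

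In round $t$, the environment draws a board $x_t$ and a *cue* $z_t$, which is an allowed answer for $x_t$. Their joint law depends only on $(t,x_{t-1},a_{t-1})$, and under this law $z_t$ is uniform on the alphabet. The player then gives an allowed answer $a_t$. The final *balance* is
$$Z=\sum_{t=1}^\ell b_t(z_t-a_t).$$
The *honest* player repeats each cue and obtains $Z=0$.

A player that sees only the board and one of $M$ memory states has at most $M$ possible answers to each board. Accordingly, call the game *$(M,\gamma)$-hard* if the following holds for all lists $\mathcal L_t(x)$ of size at most $M$: every strategy that always has $a_t\in\mathcal L_t(x_t)$ obtains $Z=0$ with probability at most $\gamma$.

**Lemma 1.** Every $(M,\gamma)$-hard recall game with $N\ge2$ and $\gamma\in(0,1]$ yields an instance with gap $1/\gamma$ against $M$ states, in which
$$H=2\ell+2,\qquad|\mathcal A|=N,\qquad|\mathcal S|=O(\ell N|\mathcal X|),\qquad R=8\ell bN\log(11/\gamma).$$

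In this instance, a policy first chooses whether to enter the game. Entering earns an unknown bonus plus a large multiple of the balance. A side payment makes the second contribution mean-zero for every policy, so only the sign of the bonus matters for regret. A duel reveals almost nothing about that sign unless the balance is exactly zero. The proof is in Appendix A.1.

### 3.2 The Sieve Game

The difficulty in designing a hard game is that mistakes can cancel. Geometric weights prevent cancellation, but they make $R$ as large as the gap. The next game prevents it with all weights equal to one.

Let $p_t=4^{-2^t}$, so that $p_1=1/16$ and $p_{t+1}=p_t^2$. The *sieve game* has $k$ rounds and $N$ tokens arranged on the cycle $\mathbb Z_N$. Each token is marked as a candidate ($\mathsf c$), a reserve ($\mathsf r$), or dead ($\mathsf d$). The board shows only the mark at each position. The allowed answers are the positions of the candidates.

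In round $1$, the cue $z_1$ is uniform and its token is a candidate. Independently, each other token is a candidate with probability $p_1$, a reserve with probability $p_1$, and dead otherwise. After the answer $a_t$, the next round is prepared as follows.

1. The chosen token stays a candidate. All other candidates die, and dead tokens stay dead.
2. Independently, each reserve becomes a candidate with probability $p_t$, stays a reserve with probability $p_t$, and dies otherwise.
3. The cycle is rotated by an independent uniform amount. The cue $z_{t+1}$ is the new position of the chosen token.

**Lemma 2.** In the sieve game, $Z=0$ if and only if $a_t=z_t$ in every round.

**Lemma 3.** Under honest play, any lists of size at most $M$ satisfy
$$\mathbb P\big(z_t\in\mathcal L_t(x_t)\text{ for all }t\in[k]\big)\le2^{2^k}(M/N)^{k/4}.$$

### 3.3 Regret Analysis: Proof Sketch of Thm. 1

Lemma 2 holds because, modulo $N$, the balance is the displacement between the first cued token and the last chosen token. Once the first token is dropped, it can never be chosen again.

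A forgetful player must therefore recognize its token from the surrounding marks. Lemma 3 says that any pattern rare enough to identify a token is likely to be destroyed by the next thinning. The densities $p_t$ stay above $M/N$ for about $\log_2\log_2(N/M)$ rounds, and each of these rounds costs the player a power of $M/N$. Meanwhile, $|Z|$ never exceeds $kN$.

This gives (a). For (b), we play many small sieve games at different scales. Part (c) needs only geometric weights. The full proofs are in Appendices A.2–A.4.

**Remark 2.** In these instances, all policies that enter the game have the same embedding. A rule that selects policies through $\phi(\pi)$ alone cannot tell the informative ones from the others. Also, policy scores differ by at most $2$, so the regret bounds hold up to constants for the preference regret of Pacchiano et al. (2021).

## 4 One Counter: Algorithm and Analysis

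We now show that remembering one rounded running score is enough, whatever the dimension.

**Algorithm description.** For $\|\mathbf w\|\le W$, define a counter and the *cell* of a trajectory by
$$c_h=\sum_{i<h}\big\lfloor H\langle\phi(s_i,a_i),\mathbf w\rangle\big\rfloor,\qquad J_{\mathbf w}(\tau)=\lfloor c_{H+1}/H\rfloor.$$
These satisfy
$$J_{\mathbf w}(\tau)\le\langle\phi(\tau),\mathbf w\rangle<J_{\mathbf w}(\tau)+2.\tag{1}$$
Cells are indexed by the integers in $(-R-2,R]$, so there are at most $5R$ of them. Append the indicator vector of the cell to the features:
$$\psi_{\mathbf w}(\tau)=\big(\phi(\tau)/B,\ \mathbf e_{J_{\mathbf w}(\tau)}\big)\in\mathbb R^D,\qquad \Sigma_{\mathbf w}(\mu)=\mathbb E_{\tau\sim\mu}\big[\psi_{\mathbf w}(\tau)\psi_{\mathbf w}(\tau)^\top\big].$$
Here $R\le D\le d+5R$. We measure the disagreement of two parameters under a trajectory law $\mu$ by
$$\Delta_\mu(\mathbf w,\mathbf w')=\mathbb E_{(\tau,\tau')\sim\mu\otimes\mu}\big(p_{\mathbf w}(\tau,\tau')-p_{\mathbf w'}(\tau,\tau')\big)^2.$$
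Since the MDP is known, the learner can evaluate $\Sigma$ and $\Delta$ without playing any duels.

Given $\eta,\delta\in(0,1)$ and a large absolute constant $C_0$, set $\zeta=(\eta/(C_0HD^4))^9$. Let $E$ be the least positive integer with $E-1>D\log_2(1+2E/\zeta)$, and let $T_0=\lceil C_0\zeta^{-2}(R^2+\log(E/\delta))\rceil$.

> **Algorithm 1: Learning all duels with one counter**
>
> 1. Set $\mathbf w_1=0$.
> 2. For $i=1,\dots,E$:
>    - Let $\mu_i$ maximize $\log\det(\Sigma_{\mathbf w_i}(\mu)+\zeta\mathbb I)$ over mixtures $\mu$ of $\lfloor3RH\rfloor$-state policies.
>    - Set $\nu_i=\frac1i\sum_{j\le i}\mu_j$.
>    - Play $T_0$ duels, drawing all policies independently from $\nu_i$.
>    - Let $\mathbf w_{i+1}$ minimize $\sum(o-p_{\mathbf w}(\tau^1,\tau^2))^2$ on these duels, subject to $\|\mathbf w\|\le W$.
> 3. Return $\widehat{\mathbf w}=\mathbf w_{\hat\imath}$, where $\hat\imath\in[E]$ minimizes $\Delta_{\mu_i}(\mathbf w_i,\mathbf w_{i+1})$.

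**Theorem 2.** Algorithm 1 executes policies with at most $3RH$ memory states and plays $\mathrm{poly}(d,H,R,1/\eta,\log(1/\delta))$ duels. With probability at least $1-\delta$,
$$\sup_{\pi,\pi'\in\Pi}\ \mathbb E_{\tau\sim\pi,\,\tau'\sim\pi'}\big|p_{\widehat{\mathbf w}}(\tau,\tau')-p_{\mathbf w^*}(\tau,\tau')\big|\le\eta.$$

The bound has no factor of $\kappa$ and no dependence on $|\mathcal S|$ or $|\mathcal A|$.

**Corollary 1.** Consider any learner that plays $T$ duels and then produces an output. There is a $\lfloor3RH\rfloor$-state learner that plays $\mathrm{poly}(T,d,H,R,1/\delta)$ duels and whose output law is within total variation distance $2\delta$ of the original, for every $\|\mathbf w^*\|\le W$.

*Proof.* Run Algorithm 1 with $\eta=\delta/T$. Then run the given learner in simulation, using the known MDP and $\widehat{\mathbf w}$. On the event of Theorem 2, each simulated round can be coupled with a real round having the same past, with failure probability at most $\eta$. A union bound finishes the proof. ∎

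**Remark 3.** By Theorem 1(a) and item 3 of Definition 2, Corollary 1 fails if $3RH$ is replaced by $R^{1-\epsilon}$, for any fixed $\epsilon>0$. Instances can be padded to longer horizons. Hence, whenever $2\log_2\log_2R+2\le H\le R^{o(1)}$, the memory needed for polynomial overhead is $R^{1+o(1)}$ states.

### 4.1 Analysis of the Prediction Error

The first step is that counter policies dominate the second moments of arbitrary policies.

**Lemma 4.** For every $\pi\in\Pi$ and $\|\mathbf w\|\le W$, some $\lfloor3RH\rfloor$-state policy $\bar\pi$ satisfies $\Sigma_{\mathbf w}(\pi)\preceq2H\,\Sigma_{\mathbf w}(\bar\pi)$.

The second step is that these moments control prediction error, even when most comparisons are saturated.

**Lemma 5.** Let $\|\mathbf w\|,\|\mathbf w'\|\le W$, $K\ge1$ and $\zeta\in[0,1]$. If $\Sigma_{\mathbf w}(\mu)\preceq K(\Sigma_{\mathbf w}(\nu)+\zeta\mathbb I)$, then
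$$\Delta_\mu(\mathbf w,\mathbf w')\le CK^2R^3\sqrt{\Delta_\nu(\mathbf w,\mathbf w')+\zeta}.$$

The reason is that duels within a cell are unsaturated. If $\mathbf w$ and $\mathbf w'$ agree on those duels, their scores differ by nearly a constant on each cell. Their disagreement on all other duels then depends, up to constant factors, only on the pair of cells.

We apply Lemma 5 twice. With the cells of $\mathbf w^*$, it shows that some $\mathbf w_i$ is accurate on its own design $\mu_i$. With the cells of $\widehat{\mathbf w}$, it extends this accuracy to every policy. The details are in Appendix B.

## 5 Discussions and Future Scopes

With trajectory preferences, a class of policies that suffices for control need not suffice for learning. This happens even with known transitions, additive rewards and two unknown parameters. One counter removes the obstruction up to polynomial factors, and for short horizons the number of bits it uses is asymptotically optimal.

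Several quantitative questions remain. The gap in Theorem 1(b) is only slightly superpolynomial, and we do not know the largest possible gap when all parameters are polynomially bounded. The polynomial in Theorem 2 has a large degree, and we make no claim about running time. Corollary 1 preserves polynomial sample complexity, but it does not show that a $\sqrt T$ regret rate is preserved. It would also be useful to extend Theorem 2 to unknown transitions.

## A Appendix for Section 3

### A.1 Proof of Lemma 1

**The instance.** Put $L=\log(11/\gamma)$ and $W=2$. At the initial state, action $0$ *stays out*: it has feature $0$ and leads to an absorbing state with feature $0$. Every other action *enters*: it has feature $(0,1)$ and starts the game.

Each remaining state-action pair makes an integer payment $y$ and has feature $(Ly,0)$. Round $t$ of the game is implemented as follows.

- The cue state $(t,x_t,z_t)$ pays $2b_tz_t$ and moves to the question state $(t,x_t)$, whatever the action.
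- At the question state, the action gives the answer $a_t$. A disallowed action is read as the smallest allowed answer. The payment is $-2b_ta_t$.
- With probability $1/(2\ell)$, the process then moves to an exit state $(t,a_t,\xi)$, where $\xi$ is a fair sign. This state pays $2\ell b_t(2a_t-N+1)+\xi$ and leads to the absorbing state.
- Otherwise the process moves to the next cue state, or to the absorbing state if $t=\ell$.

The bounds on $H$, $|\mathcal A|$ and $|\mathcal S|$ are immediate. The total payment $Y$ satisfies $|Y|\le4\ell b(N-1)+1$, so we may take $B=4L\ell bN$.

Each cue is uniform given the past. Conditionally on reaching round $t$, its expected payment is therefore
$$b_t(N-1)-2b_t\mathbb Ea_t+b_t(2\mathbb Ea_t-N+1)=0.$$
Hence $\phi(\pi)=(0,q(\pi))$ for every policy, where $q(\pi)$ is its probability of entering.

If an exit occurs, $Y$ is odd. Otherwise $Y=2Z$. The probability of no exit is $(1-\frac1{2\ell})^\ell\ge\frac12$.

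**Learning with memory.** Duel the honest policy against staying out, and discard the duels in which an exit occurs. The retained bits are independent with mean $\sigma(w_2^*)$. Stop when wins and losses differ by $m=\lceil\sqrt T\rceil$, and from then on play the leading policy against itself.

Let $\theta=|w_2^*|\le2$. If $\theta=0$, there is no regret. Otherwise, Wald's identity bounds the expected number of duels before stopping by $2m/\tanh(\theta/2)\le6m/\theta$. Each of them costs $\theta/2$. By the gambler's ruin formula, the wrong policy is selected with probability at most $e^{-\theta m}$. Thus
$$\mathbb E\,\mathrm{Reg}_T\le3m+T\theta e^{-\theta m}\le3m+\frac{T}{em}\le7\sqrt T.$$
When $w_2^*=\pm1$, a majority vote over the retained bits from $O(1)$ duels finds its sign with probability $3/4$.

**Learning with $M$ states.** A deterministic $M$-state policy uses at most $M$ answers at each question state. Exits are independent of the game, so hardness gives
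$$\mathbb P^\pi(\text{enter and }Y=0)\le\gamma\,q(\pi).$$
By mixing, the same holds for randomized $M$-state policies. In any duel between such policies, the probability that exactly one enters and has $Y=0$ is therefore at most $\gamma[q_1(1-q_2)+q_2(1-q_1)]\le\gamma$.

Compare $\mathbf w^\pm=(1,\pm\theta)$ for $\theta\in(0,1]$. Given the policies, the trajectories have the same law under both parameters. So does the bit, unless exactly one trajectory enters. In that case, the log-odds that it wins are $LY\pm\theta$.

The KL divergence between Bernoulli laws with log-odds $u$ and $u'$ is at most $\frac12(u-u')^2\max\sigma'$, with the maximum taken between $u$ and $u'$. Here this is at most $\theta^2/2$ if $Y=0$, and at most $2\theta^2e^{1-L}\le\gamma\theta^2/2$ otherwise. By the chain rule, the laws of the transcript of $T$ duels satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le T\gamma\theta^2.\tag{2}$$

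Take $\theta=\min\{1,(2\gamma T)^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Let $U=\sum_t(q(\pi_t^1)+q(\pi_t^2))/2\in[0,T]$. The two expected regrets sum to
$$\theta(T-\mathbb E_+U)+\theta\,\mathbb E_-U\ge\theta T/2.$$
One of them is at least $\theta T/4\ge\frac16\min\{T,\sqrt{T/\gamma}\}$.

Finally, take $\theta=1$. No policy is optimal for both parameters, so identification with probability $3/4$ requires total variation distance at least $1/2$. By (2) and Pinsker's inequality, this forces $T\ge1/(2\gamma)$. ∎

### A.2 Proof of Lemma 2

Correct answers clearly give $Z=0$. Conversely, the rotation before round $t\ge2$ equals $z_t-a_{t-1}$ modulo $N$. In round $k$, the token cued in round $1$ is therefore at position
$$z_1+\sum_{t=2}^k(z_t-a_{t-1})\equiv a_k+Z\pmod N.$$
If $Z=0$, this token is the last answer, so it is a candidate in round $k$. It was a candidate in round $1$, and a candidate that is not chosen stays dead forever. It was therefore chosen in every round. Its position in round $t$ is then $z_t$, which gives $a_t=z_t$. ∎

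### A.3 Proof of Lemma 3

Under honest play, let $Y_t=(x_t(z_t+i))_{i\ne0}$ be the board as seen from the cued token. Its $N-1$ coordinates evolve as independent Markov chains. At time $t$, each coordinate has the law $\lambda_t$ given by $\lambda_t(\mathsf c)=\lambda_t(\mathsf r)=p_t$. The cues are independent and uniform, and they are independent of $(Y_1,\dots,Y_k)$.

Write $(\mathcal T_tg)(y)=\mathbb E[g(Y_{t+1})\mid Y_t=y]$. All norms below are taken under the law of the relevant $Y_t$.

**Step 1: Hypercontractivity.** We claim that
$$\|\mathcal T_tg\|_4\le\|g\|_2.\tag{3}$$
First consider one coordinate. Put $p=p_t\le1/16$ and
$$u=g(\mathsf c)-g(\mathsf d),\qquad v=g(\mathsf r)-g(\mathsf d),\qquad\beta=p(u+v),\qquad m=\mathbb Eg.$$
Then $\mathcal T_tg=m+\beta\chi$, where $\chi=\mathbf 1\{y=\mathsf r\}-p$. We have $\mathbb E\chi=0$, and $\mathbb E|\chi|^j\le p$ for $j\ge2$. Hence
$$\|\mathcal T_tg\|_4^4\le m^4+6pm^2\beta^2+4p|m||\beta|^3+p\beta^4\le m^4+\tfrac12m^2\beta^2+\tfrac3{16}\beta^4.$$
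Since $p_{t+1}=p^2$,
$$\mathrm{Var}(g)=p^2(u^2+v^2)-p^2\beta^2\ge(\tfrac12-p^2)\beta^2\ge0.49\beta^2.$$
Thus $\|g\|_2^4\ge m^4+0.98m^2\beta^2+0.24\beta^4$, which proves (3) for one coordinate.

The inequality passes to products by the usual argument. If $\mathcal T$ and $\mathcal T'$ satisfy (3) in the variables $y$ and $y'$, then Minkowski's integral inequality gives
$$\|(\mathcal T\otimes\mathcal T')g\|_4\le\big\|\|\mathcal T'g\|_{L^2(y)}\big\|_{L^4(y')}\le\big\|\|\mathcal T'g\|_{L^4(y')}\big\|_{L^2(y)}\le\|g\|_2.$$

**Step 2: A list rarely contains the cue.** The board $x_t$ is a function of $(Y_t,z_t)$. Define
$$f_t(y)=\mathbb P\big(z_t\in\mathcal L_t(x_t)\mid Y_t=y\big)\in[0,1].$$
The joint law of the board and the cue is
$$\mathbb P(x_t=x,\ z_t=z)=\frac{\lambda_t^{\otimes N}(x)\,\mathbf 1\{x(z)=\mathsf c\}}{Np_t}.$$
Summing over $x$ and $z\in\mathcal L_t(x)$ gives $\mathbb Ef_t\le M/(Np_t)$.

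**Step 3: Combining the rounds.** By independence of the cues, the probability in the lemma equals $\mathbb E\prod_tf_t(Y_t)$. Set $g_k=f_k$ and $g_t=f_t\cdot\mathcal T_tg_{t+1}$. By the Markov property, this probability is $\mathbb Eg_1$. Hölder's inequality and (3) give
$$\|g_t\|_2\le\|f_t\|_4\,\|\mathcal T_tg_{t+1}\|_4\le(\mathbb Ef_t)^{1/4}\|g_{t+1}\|_2.$$
Also $\|g_k\|_2\le(\mathbb Ef_k)^{1/4}$. Therefore
$$\mathbb Eg_1\le\prod_{t=1}^k\Big(\frac{M\,4^{2^t}}N\Big)^{1/4}\le2^{2^k}(M/N)^{k/4}.\qquad∎$$

### A.4 Proof of Theorem 1

Any strategy can be coupled with honest play until its first wrong answer. So a strategy that answers from lists is always right with probability at most that in Lemma 3. Put $X=N/M$ and $k=\lfloor\log_2\log_2X\rfloor$, so that $2^{2^k}\le X$. For $X\ge4$, Lemmas 2 and 3 show that
$$\text{the sieve game is }\big(M,\ X^{1-k/4}\big)\text{-hard}.\tag{4}$$

**(a)** Take $N=\lfloor n/\log^2n\rfloor$ and $M=\lfloor n^{1-\epsilon}\rfloor$. Then $X=n^{\epsilon-o(1)}$ and $k=(1-o(1))\log_2\log_2n$. For large $n$, (4) implies hardness with $\gamma=n^{-(\epsilon/5)\log\log n}$. Apply Lemma 1 with $\ell=k$ and $b=1$. The resulting score bound is $R=O(N\log n\,(\log\log n)^2)\le n$.

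**(b)** Take
$$M=1,\qquad N=\lfloor\tfrac12\log n\rfloor,\qquad k=\lfloor\log_2\log_2N\rfloor,\qquad r=\Big\lfloor\frac{\log n}{2\log(kN)}\Big\rfloor.$$
Play $r$ fresh sieve games in succession, giving the rounds of game $i$ the weight $(kN)^{i-1}$.

The unweighted balance $Z_i$ of game $i$ satisfies $|Z_i|<kN$. If the total balance is zero, then every $Z_i$ is zero, since the first nonzero one would have to be divisible by $kN$. By Lemma 2, all answers must then be correct.

The games are independent under honest play, so the bounds of Lemma 3 multiply. The success probability is at most
$$N^{r(1-k/4)}=n^{-(1/8-o(1))k}\le n^{-(\log\log\log n)/10}=:\gamma.$$
This game has $\ell=rk=n^{o(1)}$, $b\le\sqrt n$ and $|\mathcal X|\le3^N\le n^{0.55}$. For large $n$, all four parameters in Lemma 1 are at most $n$.

**(c)** Take $N=A$, a single board that allows every answer, independent cues, and weights $b_t=A^{t-1}$. The same divisibility argument shows that $Z=0$ only if every answer is correct. The game is thus $(1,A^{-\ell})$-hard, and Lemma 1 applies. ∎

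## B Appendix for Section 4

### B.1 Proof of Lemma 4

Two trajectory prefixes that reach the same state at the same step have a common continuation. Their partial scores under $\mathbf w$ therefore differ by at most $2R$. Given $(h,s_h)$, the counter $c_h$ lies in an interval of length at most $2RH+H-1$, so it takes at most $3RH$ values. A $\lfloor3RH\rfloor$-state policy can store it, using an encoding that depends on $(h,s_h)$.

Write $x_h=(s_h,c_h)$, and define $\bar\pi_h(a\mid x)=\mathbb P^\pi(a_h=a\mid x_h=x)$, arbitrarily when the condition has probability zero. By induction on $h$, the triple $(x_h,a_h,x_{h+1})$ has the same law under $\pi$ and $\bar\pi$. The same holds for $(x_H,a_H)$.

Fix $\mathbf u\in\mathbb R^D$ and let $F=\langle\mathbf u,\psi_{\mathbf w}(\tau)\rangle$. The cell is a function of $(x_H,a_H)$, so $F=\sum_hf_h(x_h,a_h)$ for suitable functions $f_h$. Let $V_h$ and $Q_h$ be the value functions of $\bar\pi$ for these rewards. On every trajectory,
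$$F=V_1(x_1)+\sum_{h=1}^H\big(Q_h(x_h,a_h)-V_h(x_h)\big)+\sum_{h=1}^{H-1}\big(f_h(x_h,a_h)+V_{h+1}(x_{h+1})-Q_h(x_h,a_h)\big).$$

Each of these $2H$ terms has the same law under both policies. Under $\bar\pi$, the terms after the first are martingale differences when taken in time order. All $2H$ terms are therefore orthogonal, and their second moments sum to $\mathbb E_{\bar\pi}F^2$. Cauchy–Schwarz under $\pi$ gives $\mathbb E_\pi F^2\le2H\,\mathbb E_{\bar\pi}F^2$. The policy $\bar\pi$ does not depend on $\mathbf u$, so the matrix inequality follows. ∎

### B.2 Proof of Lemma 5

Write $J=J_{\mathbf w}$, $\alpha=\Delta_\nu(\mathbf w,\mathbf w')$ and $f(\tau)=\langle\phi(\tau),\mathbf w'-\mathbf w\rangle$. Then $|f|\le2R$. For a pair of trajectories, put $a=\langle\phi(\tau)-\phi(\tau'),\mathbf w\rangle$. With $g(a,t)=(\sigma(a+t)-\sigma(a))^2$, we have
$$\Delta_\lambda(\mathbf w,\mathbf w')=\mathbb E_{\lambda\otimes\lambda}\,g\big(a,\ f(\tau)-f(\tau')\big)$$
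for any law $\lambda$. We use three properties of $g$.

- **(i)** $g(a,t)\le2g(a,t')+(t-t')^2/8$, because $\sigma'\le1/4$.
- **(ii)** $g(a,t)\le e^{2|a-a'|}g(a',t)$, because $|(\log\sigma')'|\le1$.
- **(iii)** If $|a|\le2$ and $|t|\le4R$, then $g(a,t)\ge\sigma'(3)^2\min\{t^2,1\}\ge t^2/(CR^2)$.

**Step 1: The function $f$ is nearly constant on cells.** Let $\mu_j$ and $\nu_j$ be the probabilities of cell $j$. Let $\bar f_j$ and $v_j\le4R^2$ be the conditional mean and variance of $f$ on that cell under $\nu$. Set both to zero if $\nu_j=0$.

Two trajectories in the same cell have $|a|\le2$ by (1). So (iii) gives $\sum_j\nu_j^2v_j\le CR^2\alpha$. For the residual $\rho=f-\bar f_J$, Cauchy–Schwarz yields
$$\mathbb E_\nu\rho^2=\sum_j\nu_jv_j\le\Big(\sum_j\nu_j^2v_j\Big)^{1/2}\Big(\sum_jv_j\Big)^{1/2}\le CR^{5/2}\sqrt\alpha.\tag{5}$$
Moreover, $\rho=\langle\mathbf u,\psi_{\mathbf w}\rangle$ for $\mathbf u=(B(\mathbf w'-\mathbf w),-\bar f)$, and $\|\mathbf u\|^2\le24R^3$. The hypothesis of the lemma gives
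$$\mathbb E_\mu\rho^2\le CKR^3(\sqrt\alpha+\zeta).\tag{6}$$

**Step 2: Comparing pairs of cells.** Define
$$G_\lambda=\sum_{i,j}\lambda_i\lambda_j\,g(i-j,\ \bar f_i-\bar f_j).$$
On cells $(i,j)$, (1) gives $|a-(i-j)|\le2$. By (i) and (ii),
$$\Delta_\mu(\mathbf w,\mathbf w')\le C(G_\mu+\mathbb E_\mu\rho^2),\qquad G_\nu\le C(\alpha+\mathbb E_\nu\rho^2).\tag{7}$$

The diagonal entries of the hypothesis give $\mu_j\le K(\nu_j+\zeta)$. Replacing each $\mu_j$ by $\min\{\mu_j,K\nu_j\}$ therefore removes total mass at most $5RK\zeta$. Since $g\le1$,
$$G_\mu\le K^2G_\nu+10RK\zeta.\tag{8}$$
Combining (5)–(8), and using $\alpha,\zeta\le1$, proves the lemma. ∎

### B.3 Proof of Theorem 2

We have $E\le CD\log(D/\zeta)$, so the number $ET_0$ of duels is polynomial as claimed.

**Step 1: Estimation within an epoch.** We use the following standard consequence of the Rademacher bound and contraction (Bartlett and Mendelson, 2002). Suppose a loss takes values in $[0,1]$ and is $1$-Lipschitz in $\langle\mathbf w,\mathbf x\rangle$, where $\|\mathbf w\|\le W$ and $\|\mathbf x\|\le2B$. Then, with probability at least $1-\delta'$, empirical risk minimization on $T_0$ independent samples has excess risk at most
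$$C\big(BW+\sqrt{\log(2/\delta')}\big)/\sqrt{T_0}.$$

Our squared loss meets these conditions. Given the past, its excess risk in epoch $i$ equals $\Delta_{\nu_i}(\mathbf w_{i+1},\mathbf w^*)$. For $C_0$ large enough, a union bound shows that with probability at least $1-\delta$,
$$\Delta_{\nu_i}(\mathbf w_{i+1},\mathbf w^*)\le\zeta\qquad\text{for all }i\in[E].\tag{9}$$
We work on this event from now on.

**Step 2: Some estimate is accurate on its own design.** Let
$$\mathbf V_i=\zeta\mathbb I+\sum_{j\le i}\Sigma_{\mathbf w^*}(\mu_j).$$
If $\Sigma_{\mathbf w^*}(\mu_i)\not\preceq\mathbf V_{i-1}$, then $\det\mathbf V_i\ge2\det\mathbf V_{i-1}$. On the other hand, $\|\psi_{\mathbf w^*}\|^2\le2$ gives
$$\det\mathbf V_E/\det\mathbf V_1\le(1+2E/\zeta)^D<2^{E-1}.$$
Hence some $i\in\{2,\dots,E\}$ satisfies
$$\Sigma_{\mathbf w^*}(\mu_i)\preceq\mathbf V_{i-1}\preceq E\big(\Sigma_{\mathbf w^*}(\nu_{i-1})+\zeta\mathbb I\big).$$
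For this $i$, Lemma 5 and (9) give $\Delta_{\mu_i}(\mathbf w_i,\mathbf w^*)\le CE^2R^3\sqrt\zeta$.

**Step 3: The algorithm selects such an estimate.** For every $j$, we have $\mu_j\le E\nu_j$ as measures. So (9) implies $\Delta_{\mu_j}(\mathbf w_{j+1},\mathbf w^*)\le E^2\zeta$. Since $\sqrt{\Delta_{\mu_j}}$ obeys the triangle inequality,
$$\Big|\sqrt{\Delta_{\mu_j}(\mathbf w_j,\mathbf w_{j+1})}-\sqrt{\Delta_{\mu_j}(\mathbf w_j,\mathbf w^*)}\Big|\le E\sqrt\zeta.$$
Comparing $\hat\imath$ with the index from Step 2 yields
$$\Delta_{\mu_{\hat\imath}}(\widehat{\mathbf w},\mathbf w^*)\le CE^2R^3\sqrt\zeta.\tag{10}$$

**Step 4: Extension to all policies.** Put $\mathbf V=\Sigma_{\widehat{\mathbf w}}(\mu_{\hat\imath})+\zeta\mathbb I$. For every $\lfloor3RH\rfloor$-state policy $\bar\pi$, first-order optimality of the design gives
$$\mathrm{tr}\big(\mathbf V^{-1}\Sigma_{\widehat{\mathbf w}}(\bar\pi)\big)\le\mathrm{tr}\big(\mathbf V^{-1}\Sigma_{\widehat{\mathbf w}}(\mu_{\hat\imath})\big)\le D.$$
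Thus $\Sigma_{\widehat{\mathbf w}}(\bar\pi)\preceq D\mathbf V$.

Now take any $\pi,\pi'\in\Pi$ and let $\mu=(\pi+\pi')/2$. By Lemma 4, $\Sigma_{\widehat{\mathbf w}}(\mu)\preceq2HD\,\mathbf V$. Lemma 5, (10) and $R\le D$ give
$$\Delta_\mu(\widehat{\mathbf w},\mathbf w^*)\le CH^2D^2R^{9/2}E\,\zeta^{1/4}\le CH^2D^8\log(D/\zeta)\,\zeta^{1/4}.$$
Write $y=C_0HD^4/\eta$, so that $\zeta=y^{-9}$. The right side is at most $C\eta^2C_0^{-2}y^{-1/4}\log y$, which is at most $\eta^2/4$ for $C_0$ large enough.

Finally, $\pi\otimes\pi'\le4\,\mu\otimes\mu$. By Cauchy–Schwarz,
$$\mathbb E_{\pi\otimes\pi'}\big|p_{\widehat{\mathbf w}}-p_{\mathbf w^*}\big|\le2\sqrt{\Delta_\mu(\widehat{\mathbf w},\mathbf w^*)}\le\eta.\qquad∎$$
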